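# Near-Logarithmic Regret with Zero Violation for Almost Every Weakly Communicating Linear Constrained MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average reward constrained Markov decision processes (CMDPs) with linear function approximation, finitely many actions and an arbitrary state space. We show that regret of order $\sqrt T$ is needed only on a set of measure zero. Fix any weakly communicating linear dynamics and any linear utilities. For almost every feasible pair of reward vector and thresholds, a single algorithm has expected regret $\mathcal O(\kappa_T\log T)$, where $\kappa_T\to\infty$ arbitrarily slowly. For large $T$ it also meets every constraint at time $T$ with probability $1-1/T$. The constants depend on the instance. No gap, margin, mixing or feature excitation condition is imposed, and an optimal stationary policy need not exist. For one constraint, under uniform mixing, excitation and Slater conditions, we also obtain polynomial constants: zero violation with high probability, and regret $\tilde{\mathcal O}(1/\rho)$ on average over a parameter cube of side $\rho$. The dependence on $\rho$ is optimal, and the exceptional null set cannot be removed.

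## 1 Introduction

A controller that runs for a long time must often respect a budget on energy, delay or risk. Average reward CMDPs model this requirement, and function approximation is needed when the state space is large.

Ghosh et al. (2023) gave the first guarantees for average reward linear CMDPs. They obtained $\tilde{\mathcal O}(T^{3/4})$ regret efficiently. They obtained $\tilde{\mathcal O}(\sqrt T)$ when the optimal policy is soft-max, or when every policy mixes and excites all features. Yu et al. (2026a) improved the first rate to $\tilde{\mathcal O}(T^{2/3})$, and Yu et al. (2026b) reached $\tilde{\mathcal O}(\sqrt T)$ efficiently in the tabular case.

The $\sqrt T$ lower bound uses instances tuned to $T$, whereas a long-running controller faces one fixed system. Faster rates on fixed systems usually rest on a gap, a margin condition or a non-degenerate finite linear program. With a continuum of states the gap is typically zero. Constraints add a further obstacle, because they *create* ties. If a budget forces two actions to be mixed, the optimal multiplier makes them exactly equal in value, and perturbing the instance does not separate them. The optimum may also require sharing time among several recurrent classes. This leads to the following question:

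*How small can regret be on a typical linear CMDP, with no constraint violation and no assumption beyond weak communication?*

**Contribution.** For finite action sets we answer this up to an arbitrarily slowly growing factor.

- For every weakly communicating linear model and almost every feasible choice of reward vector and thresholds, Algorithm 1 has expected regret $\mathcal O(\kappa_T\log T)$. For large $T$ its violation is zero with high probability (Theorem 1). The result is asymptotic, with instance-dependent constants. It allows any number of constraints and needs no bound on a span or Slater margin.
- Under the mixing, excitation and Slater assumptions of Ghosh et al. (2023, Theorem 3), with one constraint, Algorithm 2 runs in polynomial time. It keeps $\tilde{\mathcal O}(\sqrt T)$ expected regret and zero violation on every instance. Its regret averaged over a cube of side $\rho$ is $\tilde{\mathcal O}(1/\rho)$, with polynomial constants (Theorem 2).
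- In one fixed three-dimensional model, every algorithm has regret close to $\sqrt T$ infinitely often on a residual set of rewards. The rate $1/\rho$ is also unimprovable (Theorem 3).

Appendix A discusses related work.

## 2 Preliminaries

The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. At step $t$ the agent sees $x_t$, picks $a_t$, and observes a reward $r_t\in[-1,1]$ and utilities $g_t\in[-1,1]^m$, where $m\ge1$. There are no resets.

**Assumption 1** (linear CMDP; Jin et al., 2020). *The agent knows a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. Write $\phi_t=\phi(x_t,a_t)$. There are an unknown vector $\theta$, matrix $G$ and vector $\mu$ of finite signed measures such that, given the past and $(x_t,a_t)$, the means of $r_t,g_t$ are $\theta^\top\phi_t,G\phi_t$ and the law of $x_{t+1}$ is $\langle\phi_t,\mu\rangle$.*

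**Assumption 2** (weak communication). *The uniformly random policy has a unique stationary distribution $\nu_0$. Every stationary distribution of every stationary policy is absolutely continuous with respect to $\nu_0$.*

For finite $\mathcal S$ this is the usual notion. We give $\mathcal S$ the $\sigma$-algebra generated by the features. This loses nothing, since conditioning a policy on the features preserves its mean feature vector. The monomials $f_1,f_2,\dots$ in the coordinates of $(\phi(x,a))_a$ then separate signed measures.

Let $\mu_y=\langle y,\mu\rangle$ and $e=\mu(\mathcal S)$, so that $e^\top\phi=1$. For a stationary policy $\pi$, let $\phi(x,\pi)=\sum_a\pi(a|x)\phi(x,a)$ and
$$N_\pi y=\int\phi(x,\pi)\,d\mu_y,\qquad \Sigma_\pi(y)=\int\sum_a\pi(a|x)\phi(x,a)\phi(x,a)^\top d\mu_y .$$
Under $\pi$ we have $\mathbb E\phi_{t+1}=N_\pi\mathbb E\phi_t$. The stationary mean feature vectors form the set
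$$K=\{z:\ \mu_z\text{ is a probability measure and }N_\pi z=z\text{ for some }\pi\}.$$
For such a pair $(\pi,z)$, writing $y=\Sigma_\pi(z)\Sigma_\pi(z)^+y$ and using stationarity gives
$$|\mu_y|\le\|\Sigma_\pi(z)^+y\|\,\mu_z\qquad\text{for all }y\in\operatorname{range}\Sigma_\pi(z).\tag{1}$$

**The Problem.** For known thresholds $b\in\mathbb R^m$, let
$$J^*=\max\{\theta^\top z:\ z\in K,\ Gz\ge b\}.\tag{2}$$
Cesàro limits of $\mathbb E\phi_t$ under a stationary policy lie in $K$. Hence $J^*$ is at least the gain of every feasible stationary policy, from every initial state.

**Learning Metric.** The horizon $T$ is known, and
$$\mathrm{Regret}(T)=\sum_{t\le T}(J^*-r_t),\qquad \mathrm{Violation}(T)=\max_j\Big(Tb_j-\sum_{t\le T}g_{t,j}\Big)_+ .$$
We bound regret in expectation, since realized rewards can fluctuate by order $\sqrt T$.

## 3 Re-solving in Weakly Communicating CMDPs

### 3.1 Our Approach

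An optimal solution may leave some feature directions unexplored and may split into several recurrent classes. We handle both by restricting the actions.

For a subspace $F$, let $\mathcal A_F(x)=\{a:\phi(x,a)\in F\}$ and $\mathcal S_F=\{x:\mathcal A_F(x)\neq\emptyset\}$. Let $\Gamma_F=\mathbb E[\phi\phi^\top 1\{\phi\in F\}]$, where $x\sim\nu_0$ and $a$ is uniform.

**Definition 1.** *A chart $\mathcal C$ is a tuple of nonzero subspaces $E_1,\dots,E_\ell$, called cells, such that for each $i$:*

- *(C1) $\Gamma_{E_i}$ is positive definite on $E_i$;*
- *(C2) $\mu_y$ is concentrated on $\mathcal S_{E_i}$ for all $y\in E_i$;*
- *(C3) $\mu_y=0$ for all $y\in E_i\cap\sum_{i'\ne i}E_{i'}$.*

A chart defines an MDP with states $(i,x)$, $x\in\mathcal S_{E_i}$, and actions $\mathcal A_{E_i}(x)$, in which the label $i$ never changes. This MDP is linear, with features in $E=\sum_iE_i$. Indeed, for $y=\sum_iy_i$ with $y_i\in E_i$, the measure $\sum_i\delta_i\otimes\mu_{y_i}$ is well defined by (C3). Within a chart, $\mu_y$, $N_\pi$ and $\Sigma_\pi$ refer to this MDP, and $K_{\mathcal C}$ is its set $K$.

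The *shares* of $y$ are $h_i(y)=e^\top y_i$. They are independent functionals, so $\ell\le d$. Let $E_0\subset E$ be their common kernel. Then $(I-N_\pi)E\subseteq E_0$. Using only the allowed actions, define
$$\pi_\zeta(a|x)\propto e^{\phi(x,a)^\top\zeta},\qquad v_w(x)=\max_a\phi(x,a)^\top w,\qquad \Psi_w(y)=\int v_w\,d\mu_y-w^\top y .$$
We write $N_\zeta,\Sigma_\zeta$ for $N_{\pi_\zeta},\Sigma_{\pi_\zeta}$. If $w\perp E_0$, then $\phi^\top w$ is constant on each cell. So $\Psi_w$ depends only on the projection of $w$ on $E_0$.

**Lemma 1.** *Let $z\in E$, with $\mu_z$ a probability measure. Then $z\in K_{\mathcal C}$ if and only if $\Psi_w(z)\ge0$ for all $w$. In particular, $K_{\mathcal C}$ is compact and convex. For $z\in K_{\mathcal C}$:*

*(a) For each $\eta>0$, some $\zeta$ with $\|\zeta\|\le2\eta^{-1}\log|\mathcal A|$ has $\|N_\zeta z-z\|\le\eta$.*

*(b) Among policies with $N_\pi z=z$, an essentially unique one, $\pi^z$, maximizes the $\mu_z$-average entropy. If $N_{\zeta_j}z\to z$, then $\pi_{\zeta_j}\to\pi^z$ in $L^1(\mu_z)$.*

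Call $z\in K_{\mathcal C}$ *regular* in $\mathcal C$ if $\Sigma_{\pi^z}(z)$ is positive definite on $E$ and $I-N_{\pi^z}$ is injective on $E_0$.

**Lemma 2.** *There are countably many charts. Each has $K_{\mathcal C}\subseteq K$, with equality for the chart whose only cell is $W=\operatorname{range}\Gamma_{\mathbb R^d}$. Every $z\in K$ is regular in some chart.*

To handle ties, we study the primal and dual solutions together. Fix a chart and $Y>0$. Put $p=(\theta,b)$, $\xi=(z,\lambda)\in\Xi=K_{\mathcal C}\times[0,Y]^m$ and $S\xi=(G^\top\lambda,-Gz)$. The map $S$ is skew-symmetric. The saddle points of the Lagrangian on $\Xi$ form the set
$$\mathrm{Sol}(p)=\{\xi^*\in\Xi:\ \langle p+S\xi^*,\xi-\xi^*\rangle\le0\ \text{ for all }\xi\in\Xi\}.$$
Let $L(p)$ be the least $L\ge1$ such that $\|\xi-\xi^*\|\le L\|q-p\|$ for all $q$, $\xi\in\mathrm{Sol}(q)$ and $\xi^*\in\mathrm{Sol}(p)$, or $\infty$ if there is none. If $L(p)<\infty$, then $\xi^*=(z^*,\lambda^*)$ is unique.

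**Lemma 3.** *In any cube of side $\rho$, the fraction of points with $L(p)>L\ge1$ is at most $C(d+m)^3(1+Y\sqrt m)/(\rho L)$, where $C$ is absolute.*

**Lemma 4.** *Suppose $L(p)<\infty$ and $\xi'=(z',\lambda')\in\Xi$ satisfies*
$$\langle p+S\xi',\xi-\xi'\rangle\le\epsilon\|\xi-\xi'\|+\epsilon^2\qquad\text{for all }\xi\in\Xi.\tag{3}$$
*Then $D=\|\xi'-\xi^*\|\le7L(p)\epsilon$ and $\langle\theta+G^\top\lambda^*,z^*-z'\rangle\le\epsilon D+\epsilon^2$.*

The algorithm is designed so that every estimation error, including error in the dynamics, takes the form (3). An error of order $n^{-1/2}$ then costs order $1/n$ per step.

### 3.2 Algorithm

Let $\kappa_T\to\infty$, with $\kappa_T\le\log T$ without loss of generality. Set
$$R=\kappa_T^{1/13},\qquad \eta=R^{-3},\qquad M=\lceil R^{10}\log T\rceil,\qquad n_*=R^3M.$$

**Estimates.** Given a list of transitions, let $\Lambda=\sum_t\phi_t\phi_t^\top$ and $\omega_t(y)=\phi_t^\top\Lambda^+y$. The least-squares estimates are
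$$\hat\theta^\top y=\sum_t\omega_t(y)r_t,\qquad \hat Gy=\sum_t\omega_t(y)g_t,\qquad \hat\mu_y=\sum_t\omega_t(y)\delta_{x_{t+1}} .$$
They induce $\hat N_\zeta$ and $\hat\Sigma_\zeta$. In a chart, $x_{t+1}$ carries the label of the cell containing $\phi_t$. When the data span the cells, $h_i(y)=\sum_{t:\phi_t\in E_i}\omega_t(y)$, and $E_0$ is spanned by differences of observed features from a common cell. We use these formulas for candidate charts too.

**Plans.** A plan is a pair $\zeta,z\in E$ with $\|z\|\le1$ whose shares $h_i(z)$ form a probability vector. To execute it for $n$ steps, spend $nh_i(z)$ consecutive steps, rounded, on each cell $i$. Act uniformly until the state is in $\mathcal S_{E_i}$, and then follow $\pi_\zeta$ in that cell. Only the latter transitions are recorded.

**The pilot.** Let $\mathcal D$ be a list of $M$ transitions. A *candidate* is a tuple of at most $d$ nonzero subspaces, each spanned by features in $\mathcal D$, that passes two tests:

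- (T1) No $\phi_t$ lies in two cells, and $\phi_t\in E_i$ implies $x_{t+1}\in\mathcal S_{E_i}$.
- (T2) With $\hat\mu$ computed from all of $\mathcal D$, we have $|\int f_j\,d\hat\mu_y|\le\eta\|y\|$ for all $j\le R$, all $i$ and all $y\in E_i\cap\sum_{i'\ne i}E_{i'}$.

For each candidate, form estimates from the transitions whose features lie in its cells. A plan with $\|\zeta\|\le R^5$ is *admissible* if:

- (T3) $\|\hat N_\zeta z-z\|\le\eta$ and $\hat Gz\ge b-\eta\mathbf 1$.
- (T4) For some $w$ and $\lambda\ge0$ of norm at most $R$, regressing $r_t+\lambda^\top(g_t-b)+\max_{a\in\mathcal A}\phi(x_{t+1},a)^\top w-\phi_t^\top w-\hat\theta^\top z$ on $\phi_t$ over all of $\mathcal D$ gives a coefficient of norm at most $\eta$.

All of $\zeta,z,w,\lambda$ range over $R^{-6}$-nets. The *quality* of the plan is the minimum of the following:

- the least eigenvalue of the empirical $\Gamma_{E_i}$ on $E_i$, for each $i$;
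- the least eigenvalue of $\hat\Sigma_\zeta(z)$ on $E$;
- the least singular value of $I-\hat N_\zeta$ on $E_0$, if $E_0\ne\{0\}$.

**Phases.** Split the time after the warm-up into phases $k=0,\dots,\bar k$. Their lengths $n_k\ge n_*$ first double and then halve, up to rounding, with $n_0,n_{\bar k}\le4n_*$. Consecutive lengths are within a factor of 3, and $\bar k=\mathcal O(\log T)$.

Let $v_w^k(x)$ be $n_k^{-1}$ times the logarithm of the average of $e^{n_k\phi(x,a)^\top w}$ over allowed actions. From the transitions recorded in phase $k-1$, form
$$\hat{\mathcal L}_k(z,w,\lambda)=\sum_t\omega_t(z)\big[r_t+\lambda^\top(g_t-b_k)+v_w^k(x_{t+1})-\phi_t^\top w\big].$$
Let $\mathcal Z_k=\{z\in E:\ \omega_t(z)\ge0\text{ for all }t,\ \sum_t\omega_t(z)=1\}$. On this polytope $\hat{\mathcal L}_k$ is linear in $z$ and convex in $(w,\lambda)$.

---

**Algorithm 1** Re-solving in a chart

1. Act uniformly for $2M$ steps. Let $\mathcal D$ be the last $M$ transitions.
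2. Choose a candidate and an admissible plan $(\zeta_0,z_0)$ of highest quality. Execute the plan in phase 0.
3. For $k=1,\dots,\bar k$:
   - Set $Z_k=M\mathbf 1+\sum_{t\text{ before phase }k}(b-g_t)$.
   - Set $b_k=b+\mathrm{clip}(Z_k/n_k)$, clipping each coordinate to $[-R^{-2},R^{-2}]$.
   - Compute a saddle point $(z_k,w_k,\lambda_k)$ of $\hat{\mathcal L}_k$ to duality gap $T^{-4}$. Maximize over $\mathcal Z_k$, and minimize over $w\in E_0$ with $\|w\|\le R$ and $\lambda\in[0,R]^m$.
   - Execute the plan $(\zeta_k,z_k)$, where $\zeta_k=n_kw_k$.

If a step is undefined, act arbitrarily from then on.

---

### 3.3 Main Results

**Theorem 1.** *Fix $(\phi,\mu,G)$ under Assumptions 1 and 2. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{d+m}$ such that the following holds whenever $(\theta,b)\notin\mathcal N$ and (2) is feasible. For all sufficiently large $T$, Algorithm 1 satisfies*
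$$\mathbb E\,\mathrm{Regret}(T)\le C\kappa_T\log T,\qquad \Pr(\mathrm{Violation}(T)=0)\ge1-1/T .$$
*The constant $C$ and the required size of $T$ depend on the instance.*

The algorithm tests subspace membership exactly. It uses $\mathrm{poly}(T,d,m,|\mathcal A|)$ arithmetic operations, apart from one search over $(\log T)^{\mathcal O(d^2+m)}$ pilot choices.

**Remark 1.** The factor $\log T$ is necessary already for two-armed bandits with a vacuous constraint. The argument of Lai and Robbins (1985) needs subpolynomial regret at only one alternative, in which the worse arm has been raised above the better one. By Fubini's theorem, almost every instance has such an alternative outside any given null set.

## 4 Polynomial Constants under Uniform Mixing

Now let $m=1$. The next assumption collects Assumptions 3–5 of Ghosh et al. (2023) and the usual normalization into one known number.

**Assumption 3.** *A known $H\ge2+d+\log|\mathcal A|$ satisfies the following.*

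- *$\|\theta\|,\|G\|\le H$, $|b|\le1$, and $\|\int f\,d\mu\|\le H\|f\|_\infty$ for bounded $f$.*
- *The kernel $P_\pi$ of every policy contracts total variation distance by a factor $1-1/H$.*
- *The stationary matrix $\mathbb E[\phi\phi^\top]$ of every policy is at least $I/H$.*
- *Some $z\in K$ has $Gz\ge b+1/H$.*

### 4.1 Algorithm

**Algorithm 2** modifies Algorithm 1 as follows. There is no warm-up, the chart is $(\mathbb R^d)$, and phase 0 uses the uniform policy. For large absolute constants $C_1\ll C_2$, set $M=n_*=\lceil H^{C_2}\log T\rceil$ and clip at $\epsilon_k=\sqrt{H^{C_1}\log T/n_k}$.

The saddle point is replaced by value iteration and bisection. For $\lambda\in[0,4H]$, iterate from zero to find the solution $w(\lambda)$ of
$$w=\Lambda^{-1}\sum_t\phi_t\big[r_t+\lambda g_t+v_w^k(x_{t+1})-v_w^k(x_1)\big].\tag{4}$$
Let $z(\lambda)$ solve $\hat N_{n_kw(\lambda)}z=z$ and $e^\top z=1$. Use bisection to find $\lambda_k$ such that, with $z_k=z(\lambda_k)$,
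$$(b_k-\hat Gz_k)(\lambda-\lambda_k)\le1/T\qquad\text{for all }\lambda\in[0,4H].\tag{5}$$
Follow $\pi_{n_kw(\lambda_k)}$ in phase $k$.

### 4.2 Main Results

**Theorem 2.** *There is an absolute $C$ such that the following holds under Assumptions 1 and 3, for $T\ge H^C$. Algorithm 2 runs in polynomial time, has zero violation with probability at least $1-1/T$, and satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le H^C\min\{L(\theta,b),\sqrt T\}\log^2T,$$
*where $L$ is defined with $Y=4H$. If $(\theta,b)$ is uniform on a cube of side $\rho\le1$ throughout which the assumptions hold, the expected regret is at most $H^C\rho^{-1}\log^3T$.*

**Theorem 3.** *There is a model with $d=3$, two actions, a vacuous constraint and $\pm1$ rewards that satisfies Assumption 3, with an absolute $H$, for all $\|\theta\|<1/2$. In this model every algorithm, even one that knows the dynamics, has the following properties.*

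*(a) For any $\kappa_T\to\infty$, the set of $\theta$ with $\mathbb E\,\mathrm{Regret}(T)>\sqrt T/\kappa_T$ for infinitely many $T$ is residual in this ball.*

*(b) For $T^{-1/2}\le\rho\le1/2$, the expected regret averaged over $\theta\in[-\rho/2,\rho/2]^3$ is $\Omega(1/\rho)$.*

## 5 Conclusion and Future Work

For almost every weakly communicating linear CMDP with finitely many actions, feasible constraints can be met exactly at nearly logarithmic regret. We do not know whether the factor $\kappa_T$ can be removed. It is also open whether one algorithm can combine Theorem 1 with the minimax rate under weak communication alone.

## References

- Bas-Serrano, Curi, Krause, Neu (2021). Logistic Q-learning. AISTATS.
- Bather (1973). Optimal decision procedures for finite Markov chains, Part II. Adv. Appl. Probab.
- Chen, Jain, Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints. ICML.
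- Cover (1973). On determining the irrationality of the mean of a random variable. Ann. Statist.
- Csiszár, Matúš (2005). Closures of exponential families. Ann. Probab.
- Duan, Wainwright (2024). Taming "data-hungry" reinforcement learning? arXiv:2401.05233.
- Dudley (1978). Central limit theorems for empirical measures. Ann. Probab.
- Flajolet, Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Ghosh, Zhou, Shroff (2023). Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. ICLR.
- He, Zhou, Gu (2021). Logarithmic regret for reinforcement learning with linear function approximation. ICML.
- Jasin, Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Math. Oper. Res.
- Jiang, Ma, Zhang (2022). Degeneracy is OK. arXiv:2210.07996.
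- Jiang, Ye (2024). Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Kannan, Morgenstern, Roth, Waggoner, Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS.
- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. Adv. Appl. Math.
- Mignot (1976). Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. Duke Math. J.
- Neu, Okolo (2024). Offline RL via feature-occupancy gradient ascent. Preprint.
- Spingarn, Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res.
- Stein, Strömberg (1983). Behavior of maximal functions in $\mathbb R^n$ for large $n$. Ark. Mat.
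- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS.
- Yu, Baek, Lee (2026a). Learning weakly communicating average-reward CMDPs. arXiv:2605.11586.
- Yu, Bae, Lee (2026b). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.

**Organization of Appendix.** Appendix A covers related work. Appendix B proves Theorem 1 and then its lemmas. Appendix C proves Theorems 2 and 3.

## A Related Work

Worst-case bounds for average reward linear MDPs and tabular CMDPs appear in Wei et al. (2021) and Chen et al. (2022). For unconstrained episodic problems, He et al. (2021) obtain logarithmic regret under a gap. Duan and Wainwright (2024) obtain it from a pilot estimate followed by certainty equivalence, under assumed stability conditions. We prove that the stability needed in the constrained problem holds almost everywhere.

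With constraints, fast rates are known for bandits under non-degeneracy (Flajolet and Jaillet, 2015) and for revenue management under density or growth conditions (Jiang et al., 2022). The closest algorithmic scheme is that of Jiang and Ye (2024), who identify an optimal basis of a tabular CMDP and then re-solve, as in Jasin and Kumar (2012). Charts replace bases when the linear program is infinite. Kannan et al. (2018) perturb the contexts in every round, whereas we perturb $d+m$ parameters once.

Several tools are borrowed.

- Soft-max policies control covering numbers as in Ghosh et al. (2023), and (T4) is a fixed-point test in the spirit of their first algorithm.
- The feature-occupancy Lagrangian follows Bas-Serrano et al. (2021) and Neu and Okolo (2024).
- Perturbing the objective and the right-hand side together goes back to Spingarn and Rockafellar (1979).
- Almost-everywhere finiteness of $L$ follows from Mignot (1976). Lemma 3 quantifies it using Minty's (1962) resolvent.
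- Lemma 1 adapts closure arguments for exponential families (Csiszár and Matúš, 2005), and Lemma 8 is a finite-rank relative of Bather (1973).
- The eventually correct choice among countably many hypotheses is in the spirit of Cover (1973).

## B Proof of the Results of Section 3

**Notations.** Constants may depend on the instance, and $T$ is large. Every $o(1)$ is uniform over phases and over outcomes in the stated events.

### B.1 Proof of Theorem 1

We first define $\mathcal N$. We claim that for almost every $(\theta,b)$, each feasible problem $\max\{\theta^\top z:z\in K_{\mathcal C},\,Gz\ge b\}$ has three properties. By Lemma 2 it suffices to consider one chart.

1. *It is strictly feasible.* The feasible thresholds form a convex set, whose boundary is null.
2. *$L(p)<\infty$ for every integer $Y$.* This is Lemma 3. Strict feasibility bounds the multipliers, so for large $Y$ the set $\mathrm{Sol}(p)$ consists of the optimal primal-dual pairs. That pair is therefore unique.
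3. *Each tight constraint has a positive multiplier.* If $\lambda_j^*=0$, the pair remains optimal when $b_j$ decreases. So on a line parallel to the $b_j$-axis, at most one point with a unique solution has both $\lambda_j^*=0$ and $(Gz^*)_j=b_j$. Apply Fubini's theorem.

Fix such a parameter. Let $z^*$ solve (2), and let $\mathcal I$ be the set of constraints tight at $z^*$.

**Lemma 5.** *Fix a chart and $\sigma>0$. Let $(\zeta,z)$ be a plan with $\|y-N_\zeta y\|\ge\sigma\|y\|$ on $E_0$. There is a unique $\bar z\in K_{\mathcal C}$ that is fixed by $N_\zeta$ and has the shares of $z$, and $\|\bar z-z\|\le\|N_\zeta z-z\|/\sigma$.*

*Execute the plan for $n\in[\log T,T]$ steps from any state. Then $\|\mathbb E\sum_t\phi_t-n\bar z\|=\mathcal O(1)$. Each quantity below has second moment $\mathcal O(n)$, and with probability $1-T^{-3}$ all are $\mathcal O(\sqrt{n\log T})$:*

*(i) the number of unrecorded steps, and the norms of $\sum\phi_t-n\bar z$, $\sum\phi_t\phi_t^\top-n\Sigma_\zeta(\bar z)$ and $\sum g_t-nG\bar z$;*

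*(ii) with sums over recorded steps, the norms of $\sum(r_t-\theta^\top\phi_t)\phi_t$ and $\sum(g_t-G\phi_t)\phi_t^\top$, and*
$$\sup_{\|\zeta'\|\le n^3}\Big\|\sum\big(\phi(x_{t+1},\pi_{\zeta'})-N_{\zeta'}\phi_t\big)\phi_t^\top\Big\|.$$

**Lemma 6.** *There is a finite set of charts, in each of which $z^*$ is regular, such that with probability $1-T^{-2}$ the chosen candidate belongs to this set and*
$$\|z_0-z^*\|=o(1),\quad \|N_{\zeta_0}z_0-z_0\|=\mathcal O(\eta),\quad Gz_0\ge b-\mathcal O(\eta),\quad \theta^\top z_0\ge J^*-\mathcal O(\eta).$$

Condition on a warm-up for which this holds. Let $\lambda^*$ be the multiplier in the chosen chart, and let $u^*=\theta+G^\top\lambda^*$.

Call a plan *good* if $\|z-z^*\|\le\tau$ and $\|N_\zeta z-z\|\le\tau$. By Lemma 1(b), (1) and regularity, we can fix $\sigma,\tau>0$ so that every good plan satisfies the hypothesis of Lemma 5 and
$$\Sigma_\zeta(\bar z)\succeq\sigma I\ \text{ on }E,\qquad \|\bar z-z^*\|\le\sigma/8.\tag{6}$$
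With norms restricted to $E$, define the error of the estimates used in phase $k$:
$$\beta_k=n_k^{-1/2}+\|\hat\theta-\theta\|+\|\hat G-G\|+\sup_{\|\zeta\|\le n_k^2}\|\hat N_\zeta-N_\zeta\|.$$
Suppose plan $k-1$ is good and the high-probability event of Lemma 5 holds in its phase. Then $\|\Lambda^+\|=\mathcal O(1/n_k)$, so part (ii) gives $\beta_k=\mathcal O(\sqrt{\log T/n_k})$. The expectation of $\beta_k^2$ over that event is $\mathcal O(1/n_k)$.

**Lemma 7.** *In this situation plan $k$ is good and $\|\bar z_k-z^*\|=o(1)$. Moreover,*
$$|(G\bar z_k-b_k)_j|=\mathcal O(\beta_k)\ \text{ for }j\in\mathcal I,\qquad \langle u^*,z^*-\bar z_k\rangle=\mathcal O\Big(\beta_k^2+\sum_{j\in\mathcal I}(b_k-b)_j^2\Big).$$

By induction, with probability $1-\mathcal O(T^{-2})$ all plans are good and all these events hold.

**Constraint Violation.** Let $j\in\mathcal I$. We have $\lambda^{*\top}(G\bar z_0-b)\le J^*-\theta^\top\bar z_0=\mathcal O(\eta)$. Approximate feasibility and $\lambda_j^*>0$ then give $|(G\bar z_0-b)_j|=\mathcal O(\eta)$. Hence $|Z_{1,j}|=\mathcal O(\eta n_1)$, and coordinate $j$ is not clipped in phase 1.

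Whenever coordinate $j$ is not clipped in phase $k$,
$$Z_{k+1,j}=n_k(b_k-G\bar z_k)_j+\Big(n_kG\bar z_k-\sum_{t\in\text{phase }k}g_t\Big)_j .\tag{7}$$
This is $\mathcal O(\sqrt{n_k\log T})=o(R^{-2}n_k)$, so the coordinate is never clipped. At the end, $|Z_{\bar k+1,j}|=\mathcal O(\sqrt{n_*\log T})\le M$. Thus
$$0\le\sum_{t\le T}(g_{t,j}-b_j)\le2M.\tag{8}$$
For $j\notin\mathcal I$, the average utility is $(Gz^*)_j-o(1)>b_j$. So the violation is zero.

**Regret.** By complementary slackness,
$$\mathrm{Regret}(T)=\sum_t\big(\langle u^*,z^*\rangle-r_t-\lambda^{*\top}g_t\big)+\lambda^{*\top}\sum_t(g_t-b).\tag{9}$$
The last term is $\mathcal O(M)$ by (8). The warm-up and phases 0 and 1 contribute $\mathcal O(n_*)$ to the first sum.

For $k\ge2$, if no failure has occurred, Lemma 5 shows that phase $k$ contributes $n_k\langle u^*,z^*-\bar z_k\rangle+\mathcal O(1)$ in conditional expectation. By (7), the expectation of $Z_{k,j}^2$ over that event is $\mathcal O(n_k)$ for $j\in\mathcal I$. Lemma 7 therefore bounds the expected contribution of each such phase by $\mathcal O(1)$.

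Failures contribute $\mathcal O(1)$. The total is $\mathcal O(n_*+\bar k)=\mathcal O(\kappa_T\log T)$. ∎

### B.2 Proof of Lemma 1

If $N_\pi z=z$, then $\Psi_w(z)=\int(v_w-\phi(\cdot,\pi)^\top w)\,d\mu_z\ge0$.

Conversely, suppose $\Psi_w(z)\ge0$ for all $w$. The function
$$F(\zeta)=\int\log\sum_ae^{\phi(x,a)^\top\zeta}\,d\mu_z-\zeta^\top z$$
is nonnegative, with $F(0)\le\log|\mathcal A|$ and $\nabla F(\zeta)=N_\zeta z-z$. The minimizer of $F(\zeta)+\frac c2\|\zeta\|^2$ satisfies $c\|\zeta\|^2\le2\log|\mathcal A|$ and $\nabla F(\zeta)=-c\zeta$. Taking $c=\eta^2/(2\log|\mathcal A|)$ gives (a).

Now let $N_{\zeta_j}z\to z$. Repeatedly extract a limiting direction and project it out. Along a subsequence,
$$\zeta_j=\sum_{l\le q}t_{j,l}y_l+\zeta+o(1),$$
where the $y_l$ are orthonormal, $t_{j,l}\to\infty$ and $t_{j,l+1}/t_{j,l}\to0$. Since $\mathcal A$ is finite, $\pi_{\zeta_j}$ converges pointwise. The limit $\pi_\infty$ is the soft-max with parameter $\zeta$ over the lexicographic maximizers of $(\phi^\top y_1,\dots,\phi^\top y_q)$. Dominated convergence gives $N_{\pi_\infty}z=z$, so $z\in K_{\mathcal C}$.

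Let $\pi$ be any policy with $N_\pi z=z$. Comparing inner products with $y_1,\dots,y_q$ in turn shows that $\pi$ is supported on the same maximizers, $\mu_z$-almost everywhere. Since the mean features agree, the average entropy of $\pi_\infty$ exceeds that of $\pi$ by $\int\mathrm{KL}(\pi\|\pi_\infty)\,d\mu_z$. Hence $\pi_\infty$ is the unique entropy maximizer. This applies to every subsequence, which proves (b). ∎

### B.3 Proof of Lemma 2

Countability follows from (C1) and Lemma 9 below.

The set $\mathcal S_0=\{x:\mathcal A_W(x)=\mathcal A\}$ has $\nu_0$-measure one, and (1) gives $\mu_y\ll\nu_0$ for $y\in W$. Thus no action leaves $\mathcal S_0$, and $(W)$ is a chart. Assumption 2 gives $K_{(W)}=K$, so $K$ is convex. A stationary distribution of any chart is a mixture of stationary distributions of its cells, so $K_{\mathcal C}\subseteq K$.

Given $z\in K$, take $\pi=\pi^z$ in the chart $(W)$. Every invariant measure has the form $\mu_y$, so at most $d$ nonzero ones can be mutually singular. Therefore $\mu_z=\sum_{i\le\ell}\nu_i$, with the $\nu_i$ ergodic and mutually singular.

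Let $E_i$ be the range of $\int\sum_a\pi(a|x)\phi\phi^\top d\nu_i$. Since $\nu_i\ll\nu_0$, (C1) holds. By (1), $\mu_y\ll\nu_i$ for $y\in E_i$, which gives (C2) and (C3).

The $\nu_i$ live on disjoint sets, so policies of this chart can be identified almost everywhere with a subset of the original policies. That subset contains $\pi$, so $\pi$ is still the entropy maximizer. By construction, $\Sigma_\pi(z)$ is positive definite on $E$.

Finally, let $y\in E_0$ with $N_\pi y=y$. Then $\mu_y$ is invariant and has a bounded density with respect to $\mu_z$. By ergodicity it is a linear combination of the $\nu_i$. Its shares vanish, so $\mu_y=0$ and $y=N_\pi y=0$. ∎

### B.4 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $n=d+m$, $\bar Y=1+Y\sqrt m$ and $t=3n/L$. Adding the defining inequalities shows that $\mathrm{Sol}$ is monotone.

For each $s\in\mathbb R^n$, Brouwer's theorem gives some $\xi\in\mathrm{Sol}(s-t\xi)$. By monotonicity, $\mathcal R(s)=s-t\xi$ is well defined and 1-Lipschitz. It is onto, because $\mathcal R(p+t\xi)=p$ for $\xi\in\mathrm{Sol}(p)$. It moves points by at most $t\bar Y$. A 1-Lipschitz map does not increase volume, so
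$$\vartheta(A)=|\mathcal R^{-1}A|-|A|$$
defines a nonnegative measure on bounded Borel sets.

Suppose $L(p)>L$, as witnessed by $q,\xi,\xi^*$. Let $r=t\|\xi-\xi^*\|/3$, so that $n\|q-p\|<r\le t\bar Y$. The balls $B(p+t\xi^*,r)$ and $B(q+t\xi,(1-1/n)r)$ are disjoint, and $\mathcal R$ maps both into $B(p,r)$. Hence
$$\vartheta(B(p,r))\ge(1-1/n)^n|B(p,r)|\ge|B(p,r)|/4 .$$

For $p$ in the cube, $B(p,r)$ lies in the concentric cube of side $\rho+2t\bar Y$. We may assume $4nt\bar Y\le\rho$, since otherwise the claim is trivial. That cube then has $\vartheta$-mass at most $(\rho+4t\bar Y)^n-\rho^n\le8nt\bar Y\rho^{n-1}$.

By Stein and Strömberg (1983), the centered maximal function, over Euclidean balls, of a measure of mass $a$ exceeds $s$ on a set of volume at most $Cna/s$. Applying this with $s=1/5$ proves the lemma. ∎

*Proof of Lemma 4.* Put $\xi=\xi^*$ in (3). Skew-symmetry gives $\langle p+S\xi^*,\xi^*-\xi'\rangle\le\epsilon D+\epsilon^2$. The $z$-part and the $\lambda$-part of the left side are both nonnegative, which proves the second claim.

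For the first, assume $D>0$ and write $L=L(p)$. Let $q=p+(\xi'-\xi^*)/(2L)$ and $\xi\in\mathrm{Sol}(q)$. Then $\|\xi-\xi^*\|\le D/2$, and
$$\frac{D^2}{4L}\le\langle q-p,\xi'-\xi\rangle\le\langle p+S\xi,\xi-\xi'\rangle=\langle p+S\xi',\xi-\xi'\rangle\le\tfrac32\epsilon D+\epsilon^2 .$$
Since $L\ge1$, this forces $D\le7L\epsilon$. ∎

### B.5 Proof of Lemma 5

A Cesàro limit gives a stationary vector $y_i$ in each cell. Set $\bar z=\sum_ih_i(z)y_i$. Since $z-\bar z\in E_0$, the first claims follow.

For a run inside cell $i$, the vector $\sum_{t\le n}(\mathbb E\phi_t-y_i)$ lies in $E_0$, and $I-N_\zeta$ maps it to $\mathbb E\phi_1-\mathbb E\phi_{n+1}$. Its norm is therefore at most $2/\sigma$. The law of $x_{t+1}$ is $\mu_{\mathbb E\phi_t}$. So for bounded $f$, the mean of $\sum_{t\le n}f(x_t,a_t)$ is within $\mathcal O(1)$ of its stationary value, uniformly in $n$ and the initial state. The Doob martingale of this sum thus has bounded increments, and Azuma's inequality applies.

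The same argument works for the uniform policy in the original MDP, because there $I-N$ is injective on $e^\perp$. Indeed, a fixed $y\perp e$ gives an invariant signed measure of mass zero. Its Jordan parts are invariant, so Assumption 2 forces $\mu_y=0$ and $y=Ny=0$.

It follows that the uniform policy hits any fixed set of positive $\nu_0$-measure within a constant time with constant probability, from every state. The hitting times of the sets $\mathcal S_{E_i}$ and $\mathcal S_0$ therefore have exponential tails. This proves (i) and the bound on the mean.

The sums in (ii) are martingales with bounded increments. The policies with $\|\zeta'\|\le n^3$ have a uniform $1/n$-net of size $n^{\mathcal O(d)}$, so Azuma's inequality gives the high-probability bounds.

It remains to bound the second moment of the supremum. The value $\pi_{\zeta'}(a|x)$ is the probability that $a$ maximizes $\phi(x,a)^\top\zeta'+\gamma_a$ over allowed actions, for independent Gumbel variables $\gamma_a$. The corresponding sets of pairs $(x,\gamma)$ are intersections of fewer than $|\mathcal A|$ half-spaces, so they form a VC class. Such a class has $\epsilon$-covers of size $(2/\epsilon)^{\mathcal O(1)}$ under every probability measure (Dudley, 1978). Hence so do the policies, in $L^2(\nu_0)$.

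Chain through scales $2^{-j}$ for $1\le j\le\lceil\log_2n\rceil$, ending in the uniform net. There are $2^{\mathcal O(j)}$ links at level $j$. By (1), each recorded transition has bounded density with respect to $\nu_0$, so each link has conditional variance $\mathcal O(4^{-j})$. By Freedman's inequality and a union bound, the largest link sum at level $j$ has $L^2$ norm $\mathcal O(2^{-j}\sqrt{nj}+j)$. These add up to $\mathcal O(\sqrt n)$. ∎

### B.6 Proof of Lemma 6

By Appendix B.5, with high probability the data $\mathcal D$ lie in $\mathcal S_0$ and span $W$. Fix any finite list of charts and events. Azuma's inequality and a union bound show that their estimates and empirical frequencies are accurate to $\mathcal O(R^{-5})$, as are the integrals in (T2). The regressions in (T4) are accurate to $\mathcal O(R^{-4})$. All this holds with probability $1-T^{-2}$. We specify the finite list as we go.

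*An admissible plan of constant quality exists.* Take the chart given by Lemma 2 for $z^*$. It passes (T1) and (T2). By Lemma 1(a), choose $\zeta$ with $\|N_\zeta z^*-z^*\|\le R^{-4}$. Let $\lambda$ be the multiplier of (2), and take $w$ from (12) below with $u=\theta+G^\top\lambda$.

After rounding to the nets, $(\zeta,z^*)$ passes (T3) and (T4), since all errors are $o(\eta)$. By Lemma 1(b), (1) and regularity, its quality is at least a constant $\sigma_0>0$.

*The chosen candidate is a chart.* Its quality is at least $\sigma_0$. By Lemma 9 its cells come from a fixed finite family, and by concentration they satisfy (C1). Only finitely many tuples remain.

If one of them fails (C2), transitions violating (T1) have positive stationary frequency, so one is observed. If it fails (C3), then $\int f_j\,d\mu_y\ne0$ for some fixed $j$ and some $y$ covered by (T2), so (T2) fails for large $T$. Thus the choice is one of finitely many charts.

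*The chosen plan is accurate.* Test (T3) gives the second and third bounds of the lemma. Take the inner product of the coefficient in (T4) with $z^*$. Since $\lambda^\top(Gz^*-b)\ge0$ and $\Psi_w(z^*)\ge0$ in the chart $(W)$, this gives the fourth bound.

By the quality bound and Lemma 5, $z_0$ is within $\mathcal O(\eta)$ of $K_{\mathcal C}\subseteq K$. Compactness and uniqueness of $z^*$ give $z_0\to z^*$.

Finally, consider a chart that can be chosen on this event for arbitrarily large $T$. Along such a sequence, $z^*\in K_{\mathcal C}$ and $N_{\zeta_0}z^*\to z^*$. By Lemma 1(b) and the quality bound, $\Sigma_{\pi^{z^*}}(z^*)$ is positive definite on $E$. Then (1) gives $N_{\zeta_0}\to N_{\pi^{z^*}}$, and the quality bound gives injectivity on $E_0$. So $z^*$ is regular in that chart. ∎

### B.7 Proof of Lemma 7

We use three properties of the soft value:
$$v_w-\frac{\log|\mathcal A|}{n_k}\le v_w^k\le\phi(\cdot,\pi_{n_kw})^\top w\le v_w,\qquad v_0^k=0,\qquad \nabla_wv_w^k=\phi(\cdot,\pi_{n_kw}).\tag{10}$$
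Integrating the gradient gives $|\int v_w^k\,d(\hat\mu_y-\mu_y)|\le\beta_k\|w\|\|y\|$. Hence, for $\|z\|\le1$, $e^\top z=1$ and all permitted $w,\lambda$, the function $\hat{\mathcal L}_k$ is within $\mathcal O(R\beta_k+R^{-1})=o(1)$ of
$$\mathcal L(z,w,\lambda)=\theta^\top z+\lambda^\top(Gz-b)+\Psi_w(z).$$

*Step 1: $z_k$ is interior.* Let $\bar\phi$ be the mean of the $n$ recorded features. Since $e^\top\phi_t=1$, we have $\omega_t(\bar\phi)=1/n$. By (6) and Lemma 5, $\|\bar\phi-z^*\|\le\sigma/4$ and $n\omega_t(z)\ge1-2\|z-\bar\phi\|/\sigma$. So $\mathcal Z_k$ contains the ball of radius $\sigma/4$ about $z^*$ in the affine space $\{z\in E:e^\top z=1\}$.

We always have $\mathcal L(z^*,w,\lambda)\ge J^*$. Since $R\to\infty$, the saddle property shows that any limit point $z$ of $z_k$, as $T\to\infty$, satisfies $\mathcal L(z,w,\lambda)\ge J^*$ for all $w$ and all $\lambda\ge0$. Also, $\mu_z$ is a probability measure, because $z_k$ is a convex combination of features. By homogeneity and Lemma 1, $z$ lies in $K_{\mathcal C}$ and is feasible and optimal.

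Thus $\|z_k-z^*\|=o(1)$. In particular $z_k$ is interior, so $\hat{\mathcal L}_k(\cdot,w_k,\lambda_k)$ has slope $\mathcal O(T^{-4})$ on the affine space.

*Step 2: the dual variables are bounded.* For every $y\in K_{\mathcal C}$, Step 1 and the saddle property give
$$\theta^\top y+\lambda_k^\top(Gy-b)\le\hat{\mathcal L}_k(z_k,w_k,\lambda_k)+o(1)\le\hat{\mathcal L}_k(z_k,0,0)+o(1)=J^*+o(1).$$
Strict feasibility bounds $\lambda_k$, and its limit points are dual optimal. So $\lambda_k=\lambda^*+o(1)$. The small slope also shows that $\Psi_{w_k}$ has bounded norm on $E_0$. Lemma 8 then gives $\|w_k\|=\mathcal O(1)$.

*Step 3: first-order conditions.* By Step 2 the bounds involving $R$ are inactive. The gradient in $w$ is $\hat N_{\zeta_k}z_k-z_k\in E_0$, and $\hat{\mathcal L}_k$ is $n_k$-smooth in $w$. So this gradient is $\mathcal O(1/T)$. Hence plan $k$ is good, and $\|\bar z_k-z_k\|=\mathcal O(\beta_k)$.

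For $j\in\mathcal I$, the multiplier $\lambda_{k,j}$ is bounded away from zero, so $(\hat Gz_k-b_k)_j=\mathcal O(1/T)$. This proves the bound on $(G\bar z_k-b_k)_j$. For $j\notin\mathcal I$, the estimated slack is bounded away from zero, so $\lambda_{k,j}=\mathcal O(1/T)$.

*Step 4: the error has the form (3).* Let $\psi(y)=\int v_{w_k}^k\,d\mu_y-w_k^\top y$. By (10), $\psi\ge-\log|\mathcal A|/n_k$ on $K_{\mathcal C}$, and $\psi(\bar z_k)\le0$. Apply the slope bound in the direction $y-\bar z_k$, and replace the estimates by their true values. For all $y\in K_{\mathcal C}$,
$$\langle\theta+G^\top\lambda_k,\,y-\bar z_k\rangle\le(2+\|\lambda_k\|+\|w_k\|)\,\beta_k\|y-\bar z_k\|+\frac{\log|\mathcal A|}{n_k}.\tag{11}$$

Now let $\lambda\in[0,Y]^m$, for a fixed large integer $Y$. In $\langle b-G\bar z_k,\lambda-\lambda_k\rangle$, the coordinates outside $\mathcal I$ contribute at most $\mathcal O(1/T)$. For $j\in\mathcal I$, we have $|(b-G\bar z_k)_j|\le|(b_k-b)_j|+\mathcal O(\beta_k)$.

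Therefore $(\bar z_k,\lambda_k)$ satisfies (3) with $\epsilon=\mathcal O(\beta_k+\sum_{j\in\mathcal I}|(b_k-b)_j|)$. Lemma 4 completes the proof. ∎

### B.8 Supporting Results

**Lemma 8.** *Suppose a chart has a stationary pair $(\pi,z)$ with $\Sigma_\pi(z)$ positive definite on $E$ and $I-N_\pi$ injective on $E_0$. Then there is $c>0$ such that $\|\Psi_w|_{E_0}\|\ge c\|w\|$ for all $w\in E_0$. In the chart $(W)$, for every $u$ there is $w$ with*
$$u^\top y+\Psi_w(y)=\Big(\max_{z\in K}u^\top z\Big)\,e^\top y\qquad\text{for all }y\in W.\tag{12}$$

*Proof.* Suppose $w\in E_0$ and $\Psi_w$ vanishes on $E_0$. The greedy policy for $w$ has a stationary vector in each cell, and $\Psi_w$ vanishes at each of them. These vectors and $E_0$ span $E$, so $\Psi_w=0$ on $E$.

In particular $\Psi_w(z)=0$, so $\pi$ is greedy $\mu_z$-almost everywhere. By (1), $0=\Psi_w(y)=w^\top(N_\pi y-y)$ for all $y\in E$. Since $(I-N_\pi)E=E_0$, we get $w=0$. Continuity and positive homogeneity give $c$.

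The uniform policy satisfies the hypothesis in $(W)$, by Appendix B.5. The optimal $\gamma$-discounted action value for the reward $u^\top\phi$ is $\phi^\top w_\gamma$, where
$$u^\top y+\Psi_{w_\gamma}(y)=(1-\gamma)\int v_{w_\gamma}\,d\mu_y\qquad\text{for }y\in W.$$
The right side stays bounded as $\gamma\uparrow1$. So the projection of $w_\gamma$ on $E_0$ is bounded, and $v_{w_\gamma}$ has bounded span. A subsequential limit gives $u^\top y+\Psi_w(y)=Je^\top y$ for some $J$. On $K$ we have $\Psi_w\ge0$, with equality for the greedy policy, which identifies $J$. ∎

**Lemma 9.** *For each $\sigma>0$ there is a finite family that contains every nonzero subspace $F$ with $\Gamma_F\succeq\sigma I$ on $F$. The same family works for the empirical $\Gamma_F$, provided that the frequencies of finitely many fixed events are accurate to $\sigma/2$.*

*Proof.* For each subspace $F'$, choose $r\in(0,1)$ so that the event $A_{F'}=\{0<\operatorname{dist}(\phi,F')\le r\}$ has probability below $\sigma/2$. Let $\Pi_F$ denote orthogonal projection. By compactness, finitely many of the neighborhoods $\{F:\|\Pi_F-\Pi_{F'}\|<r\}$ cover all subspaces. Take their centers as the family.

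Suppose $F\ne F'$ lies in the neighborhood of a center $F'$. The two have equal dimension, so some unit vector $y\in F$ is orthogonal to $F\cap F'$. Every feature in $F\setminus F'$ lies in $A_{F'}$. Hence $y^\top\Gamma_Fy\le\Pr(A_{F'})<\sigma$, and likewise for the empirical version. ∎

## C Proof of the Results of Section 4

### C.1 Proof of Theorem 2

**Computing the policy.** Let $Q_\pi w=\int(\phi(x,\pi)-\phi(x_1,\pi))^\top w\,d\mu(x)$. Then
$$Q_{\pi_1}\cdots Q_{\pi_j}w=\int(f-f(x_1))\,d\mu,\qquad f=P_{\pi_1}\cdots P_{\pi_{j-1}}[\phi(\cdot,\pi_j)^\top w].$$
This has norm at most $2H(1-1/H)^{j-1}\|w\|$. So the norm $\|w\|_*=\sum_{j\ge0}\sup\|Q_{\pi_1}\cdots Q_{\pi_j}w\|$ satisfies
$$\|w\|\le\|w\|_*\le3H^2\|w\|,\qquad \|Q_\pi w\|_*\le\|w\|_*-\|w\|.$$

Since $Q_\pi^\top=N_\pi$ on $e^\perp$, Lemma 5 applies to every soft-max policy with $\sigma=1/(3H^2)$. Its mean and high-probability bounds do not use chaining or hitting times here, and their constants are $H^{\mathcal O(1)}$. By excitation, with probability $1-1/T$ we have $\beta_k\le H^{\mathcal O(1)}\sqrt{\log T/n_k}$ in all phases. The exponent does not depend on $C_1$ or $C_2$.

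For $\|w\|\le n_k$, the Jacobian of the right side of (4) is within $\beta_k\le1/(6H^2)$ of some $Q_\pi$. The iteration therefore contracts $\|\cdot\|_*$ by a factor $1-1/(6H^2)$ and stays in a ball of radius $H^{\mathcal O(1)}$.

With $\hat Q$ the Jacobian at the fixed point, $z(\lambda)=(I-\hat Q^\top)^{-1}\phi(x_1,\pi_{n_kw(\lambda)})$. This is within $H^{\mathcal O(1)}\beta_k$ of the true stationary vector, and it is $\mathrm{poly}(T)$-Lipschitz in $\lambda$. So either an endpoint satisfies (5), or bisection finds a point that does.

**One phase.** Equation (4) says that $\hat{\mathcal L}_k(\cdot,w(\lambda),\lambda)$ has zero slope on $\{e^\top z=1\}$, so (11) holds. For $C_1$ large,
$$\langle\theta+\lambda_kG^\top,y-\bar z_k\rangle\le\tfrac14\epsilon_k\|y-\bar z_k\|+\tfrac14\epsilon_k^2\qquad\text{for all }y\in K.\tag{13}$$
Moreover, both $G\bar z_k$ and the realized average utility in phase $k$ are within $\epsilon_k/4$ of $\hat Gz_k$.

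Apply (13) at the Slater point and (5) at $\lambda=0$. This gives $\lambda_k(1/H-2\epsilon_k)\le2+2\epsilon_k$, so $\lambda_k\le3H$. Then (5) gives $\hat Gz_k\ge b_k-1/T$. The same argument without errors gives $\lambda^*\le2H$ for any $\xi^*\in\mathrm{Sol}(p)$, so $\xi^*$ is an optimal primal-dual pair.

By (5) and (13), the pair $(\bar z_k,\lambda_k)$ satisfies (3) with $\epsilon=2\epsilon_k$. Let $D_k$ be its distance from $\xi^*$, and let $\Delta_k=2\epsilon_kD_k+4\epsilon_k^2$. The second claim of Lemma 4 does not use finiteness of $L$, and $D_k\le\min\{14L(p)\epsilon_k,5H\}$. Hence
$$\langle u^*,z^*-\bar z_k\rangle\le\Delta_k,\qquad n_k\Delta_k\le H^{\mathcal O(1)}\min\{L(p),\sqrt T\}\log T.\tag{14}$$

If $\lambda^*>0$, then $Gz^*=b$. Using (5) at $\lambda=0$, then optimality of $z^*$ for $u^*$, and then (13),
$$\begin{aligned}\lambda^*(\hat Gz_k-b_k)&\le(\lambda^*-\lambda_k)\,G(\bar z_k-z^*)+\tfrac54\epsilon_kD_k+1/T\\&\le\langle\theta+\lambda_kG^\top,z^*-\bar z_k\rangle+\tfrac54\epsilon_kD_k+1/T\ \le\ \Delta_k.\end{aligned}$$

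**Tracking the budget.** Put $c_k=n_k\epsilon_k$, so that $c_{k+1}\ge c_k/2$. The bounds above give
$$Z_{k+1}\le(Z_k-c_k)_++\frac{c_k}2,\qquad -Z_{k+1}\le(-Z_k-c_k)_++\frac{c_k}2+\frac{n_k\Delta_k}{\lambda^*},$$
where the second inequality holds if $\lambda^*>0$. For $T\ge H^C$ we also have $|Z_1|\le9n_*\le\max_kc_k$.

The first recursion gives $Z_k\le\max\{Z_1,c_k\}$ for all $k$. Thus $Z_k\le c_k$ in the longest phase, and this persists afterwards. So $Z_{\bar k+1}\le c_{\bar k}/2\le M$, and the violation is zero.

Applying the same argument to $-Z_k-\sum_{i<k}n_i\Delta_i/\lambda^*$ gives
$$\lambda^*\sum_t(g_t-b)\le2\lambda^*M+\sum_kn_k\Delta_k.$$
Together with (9), (14) and the mean bound of Lemma 5, this proves the regret bound. Finally, integrating the tail in Lemma 3 shows that the average of $\min\{L,\sqrt T\}$ over the cube is at most $H^{\mathcal O(1)}\rho^{-1}\log T$. ∎

### C.2 Proof of Theorem 3

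Let the states, including the first, be independent draws from a law $\nu$ whose atoms are dense in the unit circle. Give mass at least $1/4$ to each of $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. Let $\mathcal A=\{\pm1\}$, $\phi(x,a)=(1,ax)/\sqrt2$, $g_t=0$ and $b\in[-1,-1/2]$.

Any policy plays some action with probability at least $1/2$ at each heavy atom. Three distinct points of a circle are affinely independent, so the excitation condition holds with an absolute constant. The rest of Assumption 3 is immediate.

Take an atom $x$, a vector $\theta_0\perp(0,x)$, and $\Delta\in[1/(8\sqrt T),1/(4\sqrt T)]$. Suppose $\theta_\pm=\theta_0\pm\Delta(0,x)$ both lie in the ball. Their mean rewards differ by at most $\sqrt2\Delta$, so the divergence between the two histories is at most $\frac83T\Delta^2\le1/6$. By Pinsker's inequality, the total variation distance is below $1/2$.

The two instances have opposite optimal actions at $x$, and a mistake there costs $\sqrt2\Delta$. Since $x_t$ is independent of the past,
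$$\mathbb E_{\theta_+}\mathrm{Regret}(T)+\mathbb E_{\theta_-}\mathrm{Regret}(T)\ge T\nu(x)\Delta/\sqrt2\ge\nu(x)\sqrt T/12.\tag{15}$$

For (a), note that the expected regret is continuous in $\theta$ for each $T$. So the set
$$O_j=\{\theta:\ \mathbb E_\theta\mathrm{Regret}(T)>\sqrt T/\kappa_T\text{ for some }T\ge j\}$$
is open. Every nonempty open set contains a point orthogonal to $(0,x)$ for some atom $x$, so (15) shows that $O_j$ is dense. The intersection of the $O_j$ is residual.

For (b), take $x=(1,0)$ and pair the points of the cube by reflecting the second coordinate. Inequality (15) applies to a fraction $1/(4\rho\sqrt T)$ of the cube, and the expected regret is nonnegative elsewhere. The average is therefore $\Omega(1/\rho)$. ∎
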